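\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{LEM}[THE]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\top}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{The Number of Local Minima of the\\ Autoregression Rank Score Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RR-estimator of Jure\v{c}kov\'a, Koul and Picek minimizes a version of Jaeckel's dispersion built from autoregression rank scores. This function need not be convex, and we ask how many local minima it has. The errors are a stationary autoregression, and the regressors are an independent stationary vector autoregression, for instance an i.i.d.\ sequence. The innovations of both have positive, bounded, continuous densities and an exponential moment. For fixed dimensions and quantile level, we prove that the dispersion has exactly one local minimum with probability $1-\kappa n^{-1/2}+o(n^{-1/2})$, and exactly two with probability $\kappa n^{-1/2}+o(n^{-1/2})$. The constant $\kappa>0$ is explicit. Outside an event whose probability decreases faster than any power of $n$, all local minimizers lie within $n^{-1}\log^2n$ of the estimator.
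\end{abstract}

\section{Introduction}

Jaeckel's rank dispersion \cite{Jaeckel} is convex, so an R-estimator can be found by any method that finds a local minimum. It is natural to ask how much of this property remains when the ranks are adapted to dependent errors.

Consider the model
\begin{equation}\label{model}
y_t=\beta_0+x_t\T\beta+\varepsilon_t,\qquad
\varepsilon_t=\phi_0+\phi_1\varepsilon_{t-1}+\dots+\phi_p\varepsilon_{t-p}+u_t,
\end{equation}
where $\beta\in\R^s$, $p,s\ge1$, and $(y_t,x_t)$ is observed for $t=1-p,\dots,n$. Jure\v{c}kov\'a, Koul and Picek \cite{JKP} insert the autoregression rank scores of Koul and Saleh \cite{KS}, at a level $\alpha\in(0,1)$, into Jaeckel's dispersion. They call a minimizer of the resulting function $\mathcal D_n(b)$ an RR-estimator, and their analysis treats $\mathcal D_n$ as convex. However, the constraints defining the scores contain the lagged residuals, and these move with $b$. Jaeckel's argument therefore does not apply.

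Let $N_n$ be the number of local minimizers of $\mathcal D_n$ in the whole of $\R^s$. For stationary errors and regressors satisfying the density and tail conditions (F) and (X) of Section 2, we prove that
\[
P(N_n=2)=\frac{\kappa+o(1)}{\sqrt n},\qquad P(N_n\notin\{1,2\})=o(n^{-1/2}),
\]
with an explicit $\kappa>0$. Thus convexity fails, but its main practical consequence holds with probability tending to one. In the normal design simulated in \cite{JKP}, $\kappa\approx0.61$.

Multiple minima of the least squares (Cochrane--Orcutt) criterion for (\ref{model}) are known from numerical examples \cite{DGL}. For smooth losses and independent data, Mei, Bai and Montanari \cite{MBM} match the critical points of the empirical risk with those of the population risk. In fixed dimension, the failure probability in their result is smaller than any power of $n$. Their method uses convergence of Hessians, which is not available here.

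For nonsmooth losses, Davis, Drusvyatskiy and Paquette \cite{DDP}, D\'iaz \cite{Diaz} and Ruan \cite{Ruan} approximate the empirical subdifferential by the population one, at rate $n^{-1/2}$ up to logarithms in \cite{Ruan}. Such bounds locate the stationary points but do not count them. Absence of spurious minima is known in some problems with an exact fit \cite{Josz}. Wang, D\'iaz and Jiang \cite{WDJ} recently showed that a benign population landscape need not carry over to a nonsmooth empirical risk, so uniqueness cannot be taken for granted. We know of no earlier result giving the order, or the constant, of the probability of a second minimum in a nonlinear quantile regression with continuous noise.

Our counting formula extends the finite-sample density of regression quantiles of Koenker and Bassett \cite{KB}, which Portnoy \cite{Portnoy} evaluated by a local limit theorem. It is a Kac--Rice formula \cite{AW}. Such formulas were applied to smooth empirical risks in \cite{MBB,MS}, and to the active equations of a nonsmooth risk in \cite{WDJ}. The expected number of minima is $1+o(1)$, and a first order limit theorem cannot detect the term we want. We therefore count the saddle points between minima, and show that a typical saddle produces exactly one additional minimum.

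Section 2 describes the dispersion and its critical points. Section 3 locates the local minima, and Section 4 counts them. Section 5 evaluates $\kappa$ in the normal model.

\section{The dispersion and its critical points}

Put $\tilde y_t=y_t-x_t\T b$. The autoregression rank scores $\hat a(b)$ maximize $\sum_{t=1}^n\tilde y_ta_t$ over $a\in[0,1]^n$, subject to
$\sum_t(a_t-1+\alpha)(1,\tilde y_{t-1},\dots,\tilde y_{t-p})=0$.
Let $\psi(e)=\alpha-\mathbb I[e<0]$ and $\rho(e)=e\psi(e)$. By linear programming duality, the dispersion of \cite[(3.4)]{JKP} is
\begin{equation}\label{dual}
\mathcal D_n(b)=\sum_{t=1}^n\tilde y_t\big(\hat a_t(b)-1+\alpha\big)
=\min_{r\in\R^{p+1}}\sum_{t=1}^n\rho\Big(\tilde y_t-r_0-\sum_{j=1}^pr_j\tilde y_{t-j}\Big).
\end{equation}
The model and $\alpha$ are fixed as $n\to\infty$. We impose two conditions.
\begin{enumerate}
\item[\textbf{(F)}] The $u_t$ are i.i.d.\ with mean zero, distribution function $F$ and a positive, bounded, continuous density $f$, and $\E e^{c|u_t|}<\infty$ for some $c>0$. The polynomial $1-\sum_{j=1}^p\phi_jz^j$ has no zero with $|z|\le1$, and $(\varepsilon_t)$ is stationary.
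\item[\textbf{(X)}] The sequence $(x_t)$ is independent of $(u_t)$ and is a stationary causal vector autoregression of finite order, possibly zero. Its i.i.d.\ innovations have a positive, bounded, continuous density on $\R^s$ and an exponential moment.
\end{enumerate}
Subtracting $x_t\T\beta$ from $y_t$ translates $\mathcal D_n$, and adding constants to $y_t$ or $x_t$ does not change it. In the notation and proofs below we therefore take $\beta=0$, $\beta_0=\phi_0=0$ and $\E x_t=0$. The process $W_t=(\varepsilon_t,x_t)$ is Markov of some order $p'\ge p$, and each finite segment of it has a positive density.

Let $\xi=F^{-1}(\alpha)$, $f_\alpha=f(\xi)$, $k=1+p+s$ and $K=k+ps$. Define the column vectors
\begin{gather*}
g_t=\Big(1,\varepsilon_{t-1},\dots,\varepsilon_{t-p},\ x_t-\sum_{j=1}^p\phi_jx_{t-j}\Big)\in\R^k,\\
h_t=(x_{t-1},\dots,x_{t-p})\in\R^{ps},\qquad z_t=(g_t,h_t)\in\R^K.
\end{gather*}
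The matrix $\Sigma=\E z_tz_t\T$ and its Schur complement $R=\Sigma_{hh}-\Sigma_{hg}\Sigma_{gg}^{-1}\Sigma_{gh}$ are positive definite. For $\theta=(\theta_0,d,b)\in\R\times\R^p\times\R^s$, put $q(\theta)=d\otimes b\in\R^{ps}$.

The \emph{cross product} of $v_1,\dots,v_{k-1}\in\R^k$ is the vector $w$ such that $w\T v=\det(v_1,\dots,v_{k-1},v)$ for all $v$. Let $w_*$ be the cross product of $k-1$ independent copies of $g_1$, and set
\begin{equation}\label{kappa}
\kappa=\sqrt{\frac{2\alpha(1-\alpha)}{\pi}}\;
\frac{\E\sqrt{q(w_*)\T R\,q(w_*)}}{(p+s)!\;f_\alpha\det\Sigma_{gg}} .
\end{equation}
Each coordinate of $w_*$ is a nonzero polynomial in variables with a joint density and all moments. Hence $0<\kappa<\infty$.

With $r_0=\xi+\theta_0$ and $r_j=\phi_j+d_j$, the argument of $\rho$ in (\ref{dual}) becomes the residual
\[
e_t(\theta)=u_t-\xi-g_t\T\theta+h_t\T q(\theta)=u_t-\xi-z_t\T\gamma(\theta),
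\qquad\gamma(\theta)=(\theta,-q(\theta)).
\]
Thus $\mathcal D_n(b)$ is the minimum over $(\theta_0,d)$ of $L(\theta)=\sum_t\rho(e_t(\theta))$. For $H\in\R^{ps}$, let $M(H)$ be the symmetric matrix with $\theta\T M(H)\theta=2H\T q(\theta)$. Its first row and column vanish. Write
\[
g_t(\theta)=-\nabla e_t(\theta)=g_t-M(h_t)\theta .
\]

We call $(\theta,a)$ a \emph{critical pair}, and $\theta$ a \emph{critical point}, if
\begin{equation}\label{crit}
a_t\in\partial\rho(e_t(\theta))\quad(1\le t\le n),\qquad \sum_ta_tg_t(\theta)=0 .
\end{equation}
Here $\partial\rho(e)=\{\psi(e)\}$ for $e\ne0$ and $\partial\rho(0)=[\alpha-1,\alpha]$, so the $a_t$ are centered rank scores. To a critical pair we attach
\[
I=\{t:e_t(\theta)=0\},\qquad G=(g_i(\theta))_{i\in I}\in\R^{k\times|I|},\qquad
T=(S,H)=\sum_ta_t(g_t,h_t).
\]
The equation in (\ref{crit}) reads $S=M(H)\theta$.

The directional derivative $L'(\theta;\delta)$ is the maximum of $-\sum_ta_tg_t(\theta)\T\delta$ over $a_t\in\partial\rho(e_t(\theta))$. It is sublinear in $\delta$ and upper semicontinuous in $\theta$. By separation, it is negative for some $\delta$ unless $\theta$ is critical. In particular, local minimizers of $L$ are critical.

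Since the residuals are quadratic, every critical pair gives the exact expansion
\begin{equation}\label{expand}
L(\vartheta)-L(\theta)=H\T q(\vartheta-\theta)+\sum_t\big[\rho(e_t(\vartheta))-a_te_t(\vartheta)\big],
\qquad\vartheta\in\R^k,
\end{equation}
in which all brackets are nonnegative. Let primes refer to a second critical pair. Adding the two expansions gives
\begin{equation}\label{two}
\sum_t|a_t'-a_t|\,|e_t'-e_t|=-(H+H')\T q(\theta'-\theta).
\end{equation}

\section{Location of the local minima}

From now on $n$ is large, $\ell=\log^2n$, and $c,C$ denote positive constants. The symbol $O^*$ hides a constant and a power of $\log n$. An event is \emph{overwhelming} if its complement has probability $O(n^{-A})$ for every $A$.

\subsection{Uniform bounds}

Let $V_t$ be a segment of $(W_t)$ of fixed length ending at $t$, and suppose that $|\Phi(v)-\Phi(v')|\le(1+|v|+|v'|)|v-v'|$. For every $A\ge2$ and $B\subset\{1,\dots,n\}$,
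\begin{equation}\label{mom}
\Big\|\sum_{t\in B}\big(\Phi(V_t)-\E\Phi(V_t)\big)\Big\|_{L^A}\le C_A\sqrt n .
\end{equation}
This follows by the projection argument of \cite{Wu}. Resampling the innovations at time $t-j$ changes $\Phi(V_t)$ by $O(e^{-cj})$ in $L^A$. The martingale projections of $\Phi(V_t)$ onto time $t-j$ obey the same bound. Apply Burkholder's inequality for each $j$ and sum over $j$.

Put $Y_t=(1,W_t,\dots,W_{t-p})$, and $e_t[\gamma]=u_t-\xi-z_t\T\gamma$ for $\gamma\in\R^K$.

\begin{LEM}\label{unif}
There are $c,C>0$ such that, for each fixed $\zeta>0$, the following hold on an overwhelming event $\Omega_n$, for all $\gamma,\gamma'$ in the unit ball.
\begin{enumerate}
\item[(a)] $\max_t|z_t|\le\ell$ and $\sum_t|z_t|^2\le Cn$. For each unit vector $v$, at least $cn$ indices satisfy $|z_t|\le C$ and $|z_t\T v|\ge c$.
\item[(b)] $\sup_{|v|\le1}|n^{-1}\sum_t\rho(v\T Y_t)-\E\rho(v\T Y_1)|\le\zeta$.
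\item[(c)] At most $\ell^4$ indices satisfy $|e_t[\gamma]|\le\ell^3/n$.
\item[(d)] If $a_t\in\partial\rho(e_t[\gamma])$ for all $t$, then
$|\sum_t(a_t-\alpha+F(\xi+z_t\T\gamma))z_t|\le\ell^2\sqrt n$.
\item[(e)] If $|\gamma-\gamma'|\ge\ell/n$, then at least $cn|\gamma-\gamma'|$ indices satisfy $e_t[\gamma]e_t[\gamma']<0$ and $|e_t[\gamma]-e_t[\gamma']|\ge c|\gamma-\gamma'|$.
\end{enumerate}
\end{LEM}

\pf The first bound in (a) follows from the exponential moment of $z_t$. Since $P(z_t\T v=0)=0$ for $v\ne0$, the rest of (a), and (b), follow from (\ref{mom}) and Markov's inequality. One uses a finite net of vectors $v$ and Lipschitz minorants of the indicators.

Let $\mathcal F_t$ be generated by all regressors and by $u_j$, $j\le t$. Then $z_t$ is $\mathcal F_{t-1}$-measurable. If $Z_t$ counts adapted events and has compensator $\bar Z_t$, then $\exp\{\pm Z_t-(e^{\pm1}-1)\bar Z_t\}$ are supermartingales. Take an $n^{-2}$-net of the unit ball, of polynomial size. Under (a), moving to the nearest net point changes each residual by at most $\ell n^{-2}$.

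At a net point, the number of residuals of modulus at most $2\ell^3/n$ has compensator at most $C\ell^3$. The supermartingale bound and a union bound give (c).

For (d), apply Azuma's inequality at the net points, with $a_t=\psi(e_t[\gamma])$ and with terms having $|z_t|>\ell$ removed. The bound $\ell^2\sqrt n/2$ fails with probability at most $Ce^{-c\ell^2}$. By (c), passing to a general $\gamma$ and $a$ costs $O(\ell^5)$.

For (e), take net points with $|\gamma-\gamma'|\ge\ell/(2n)$. Among the indices supplied by (a) for the direction $\gamma-\gamma'$, count those for which $u_t-\xi$ lies in the middle third of the interval between $z_t\T\gamma$ and $z_t\T\gamma'$. Since $f$ is bounded below on compact sets, the compensator is at least $c'n|\gamma-\gamma'|$ under (a). The probability that (a) holds and the count is less than half of this bound is at most $e^{-c''\ell}$. The counted residuals have modulus at least $c\ell/(6n)$, so their signs persist off the net. Decreasing $c$ gives (e).\epf

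\subsection{Distance between critical points}

\begin{LEM}\label{loc}
If $\zeta$ is small enough, then on $\Omega_n$ we have $L(\theta)\to\infty$ as $|\theta|\to\infty$, and every critical pair satisfies
\begin{equation}\label{box}
|\theta|\le\ell^3n^{-1/2},\qquad |H|\le\ell^3n^{1/2}.
\end{equation}
Moreover, any two critical points are at distance less than $\ell/n$.
\end{LEM}

\pf The function $\E\rho(v\T Y_1)$ is bounded below by a positive constant on the unit sphere. Hence (b) and homogeneity give the first assertion.

We next show that, for any $\delta>0$, condition (b) with a small $\zeta$ forces $|\theta|\le\delta$ at all critical points. Otherwise there is a sequence of samples satisfying (b) with $\zeta\to0$ and having critical points with $|\theta|>\delta$. Up to a positive factor not depending on $t$, their residuals are
\[
\chi_t=\sum_{j=0}^pc_j\,\omega\T W_{t-j}-c_* .
\]
Here $\omega=(\omega_0,\omega_x)$ is the unit vector in the direction of $(1,-b)$, and $(c_*,c_0,\dots,c_p)$ is a unit vector with $c_0>0$. Pass to a subsequence along which both vectors converge, and use the same letters for the limits.

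The convex function $\E\rho(v\T Y_1)$ is differentiable at $v\ne0$. Subgradients of converging convex functions, at points converging to such a $v$, converge to its gradient \cite[Theorem 24.5]{Rock}. After rescaling, the equations (\ref{crit}) therefore become
\begin{gather*}
\E\psi(\chi_t)=0,\qquad
\E\big[\psi(\chi_t)\,\omega\T W_{t-j}\big]=0\quad(1\le j\le p),\\
\E\Big[\psi(\chi_t)\sum_{j=0}^pc_jx_{t-j}\Big]=0 .
\end{gather*}
The first equation excludes $c_0=\dots=c_p=0$. If $\omega_x\ne0$, then $V=\sum_jc_j\omega_x\T x_{t-j}$ has mean zero and a positive density, so $\E[V\psi(V+a)]>0$ for every real $a$. As $V$ is independent of $\chi_t-V$, this contradicts the last equation. Hence $\omega=(1,0)$.

If $c_0=0$, the first two sets of equations give $\E\rho(\chi_t)=\E[\chi_t\psi(\chi_t)]=0$, which is impossible. So the critical points converge to a finite $\theta$ with $b=0$, and $\E[g_t\T\theta\,(F(\xi+g_t\T\theta)-\alpha)]=0$. This forces $\theta=0$, a contradiction.

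Now let $\gamma=\gamma(\theta)$ for a critical pair. By (a) and (d),
\[
-\gamma\T T\ge cn|\gamma|^2-\ell^2\sqrt n\,|\gamma|,\qquad |T|\le Cn|\gamma|+\ell^2\sqrt n .
\]
Since $S=M(H)\theta$, we have $\gamma\T T=H\T q(\theta)$, whose modulus is at most $|T||\gamma|^2$. For small $\delta$ these inequalities give $|\gamma|\le C\ell^2n^{-1/2}$ and $|T|\le C\ell^2n^{1/2}$. This proves (\ref{box}).

Finally, $|\gamma(\theta')-\gamma(\theta)|\ge|\theta'-\theta|$. If $|\theta'-\theta|\ge\ell/n$, then (e) makes the left side of (\ref{two}) at least $c^2n|\theta'-\theta|^2$. The right side is at most $2\ell^3\sqrt n\,|\theta'-\theta|^2$, a contradiction.\epf

Fix such a $\zeta$. On $\Omega_n$, a local minimizer $b$ of $\mathcal D_n$, completed by an optimal $(\theta_0,d)$, is a local minimizer of $L$. Conversely, let $(\theta_0,d,b)$ be a strict local minimizer of $L$. By convexity in $(\theta_0,d)$, this pair is the unique optimum for $b$. By coercivity, the optima for $b'$ converge to it as $b'\to b$. Thus
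\begin{equation}\label{corr}
\#\{\text{strict local minimizers of }L\}\le N_n\le\#\{\text{local minimizers of }L\}.
\end{equation}

\begin{THE}\label{near}
Under (F) and (X), the following holds with probability $1-O(n^{-A})$ for every $A$. An RR-estimator exists, and for every such estimator $\widetilde\beta_n$ and every local minimizer $b\in\R^s$ of $\mathcal D_n$,
\[
|b-\widetilde\beta_n|\le\frac{\log^2n}{n},\qquad
\mathcal D_n(b)-\mathcal D_n(\widetilde\beta_n)\le\frac{\log^{10}n}{n^{3/2}} .
\]
\end{THE}

\pf On $\Omega_n$ the minimum is attained, and $b$ and $\widetilde\beta_n$ extend to critical points $\theta$ and $\theta'$. By Lemma \ref{loc}, $|\theta-\theta'|<\ell/n$. By (\ref{expand}), $L(\theta)-L(\theta')\le|H||\theta-\theta'|^2\le\ell^5n^{-3/2}$.\epf

\subsection{Critical points on an edge}

Let $\nu=n^{-1/20}$. Consider a critical pair with $|I|=k-1$, and a unit vector $v$ with $G\T v=0$. We call the pair \emph{regular} if
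\begin{enumerate}
\item[(R1)] $a_i\in[\alpha-1+\nu,\alpha-\nu]$ for $i\in I$, and all singular values of $G$ are at least $\nu$;
\item[(R2)] $|H\T q(v)|\ge\nu\sqrt n$;
\item[(R3)] $|g_j(\theta)\T v|\ge\nu$ for all $j$ in $I_1=\{j\notin I:|e_j(\theta)|\le\ell^3/n\}$.
\end{enumerate}
One regular pair determines the number of local minima.

\begin{LEM}\label{edge}
Suppose that $\Omega_n$ holds and $(\theta,a)$ is regular. Then no other critical pair has exactly $k-1$ zero residuals. If $H\T q(v)>0$, then $N_n=1$. If $H\T q(v)<0$, then $N_n=2$.
\end{LEM}

\pf \emph{The edge.} The map $\vartheta\mapsto((e_i(\vartheta))_{i\in I},v\T(\vartheta-\theta))$ has second derivatives $O(\ell)$, and its derivative at $\theta$ has singular values at least $\nu$. The inverse function theorem applies on a ball of radius $c\nu/\ell$, whose image contains a ball of radius $c'\nu^2/\ell$. In the first ball, the points with $e_i=0$ for $i\in I$ and with $\sigma=v\T(\vartheta-\theta)\in[-\ell/n,\ell/n]$ form an arc $\theta(\sigma)$, and
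\[
\dot\theta(\sigma)=v+O^*(\nu^{-1}n^{-1}).
\]
Residuals outside $I\cup I_1$ do not vanish on the arc. Those in $I_1$ are monotone along it, with slope of modulus at least $\nu/2$. By Lemma \ref{unif}(e), some residual changes sign on each half of the arc. Let $\sigma_-<0<\sigma_+$ be the first values at which a residual outside $I$ vanishes, and put $\theta_\pm=\theta(\sigma_\pm)$.

\emph{Other critical points.} Since $G$ has full rank, $\theta$ determines $a$. Let $(\theta',a')$ be critical with $\Delta=\theta'-\theta\ne0$. By Lemma \ref{loc} and (\ref{two}),
\begin{equation}\label{small}
\sum_t|a_t'-a_t||e_t'-e_t|=O^*(n^{-1/2}|\Delta|),\qquad
e_t'-e_t=-g_t(\theta)\T\Delta+O^*(|\Delta|/n).
\end{equation}
For $i\in I$, either $e_i'=e_i=0$ or $|a_i'-a_i|\ge\nu$. In both cases $g_i(\theta)\T\Delta=O^*(\nu^{-1}n^{-1/2}|\Delta|)$. Hence
\[
\Delta/|\Delta|=\pm v+O^*(\nu^{-2}n^{-1/2}).
\]
If $j\notin I$ and $a_j'\ne a_j$, then $|e_j|\le|e_j'-e_j|$, so $j\in I_1$. By (R3), $|e_j'-e_j|\ge\nu|\Delta|/2$, and (\ref{small}) gives $a_j'-a_j=O^*(\nu^{-1}n^{-1/2})$. In particular, no residual has strictly opposite signs at $\theta$ and $\theta'$.

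Subtracting the two equations (\ref{crit}) yields
\[
\sum_t(a_t'-a_t)g_t(\theta)=M(H')\Delta=O^*(n^{-1/2}).
\]
As $|I_1|\le\ell^4$, condition (R1) gives $a_i'-a_i=O^*(\nu^{-2}n^{-1/2})=o(\nu)$ for $i\in I$. Thus $e_i'=0$ for $i\in I$, and $\theta'$ lies on the arc between $\theta_-$ and $\theta_+$. Also $H'-H=O^*(1)$, so the right side of (\ref{two}) equals
\[
-2|\Delta|^2\big(H\T q(v)+O^*(\nu^{-2})\big).
\]
If $H\T q(v)>0$, this is negative by (R2), which is impossible. Then $\theta$ is the only critical point, and $N_n=1$. If $H\T q(v)<0$, it is positive. Then $a_j'\ne a_j$ for some $j\notin I$, so $e_j'=0$ and $\theta'\in\{\theta_-,\theta_+\}$.

\emph{The endpoints.} Let $H\T q(v)<0$. By (\ref{expand}), $L(\theta(\sigma))<L(\theta)$ for small $\sigma\ne0$, so $\theta$ is not a local minimizer. By (\ref{corr}) and symmetry, it remains to show that $\theta_+$ is a strict local minimizer. Put
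\[
m_+=-\dot\theta(\sigma_+)\T M(H)(\theta_+-\theta)=-2\sigma_+\big(H\T q(v)+o(1)\big).
\]
This number is positive and $O^*(n^{-1/2})$. Choose $j\in I_1$ with $e_j(\theta_+)=0$. Write a nonzero direction as $\delta=\delta_1\dot\theta(\sigma_+)+\delta_\perp$ with $\delta_\perp\perp v$. All brackets in (\ref{expand}) vanish at $\theta_+$. Keeping those indexed by $I\cup\{j\}$, we obtain
\[
L'(\theta_+;\delta)\ge-\delta_1m_++\tfrac13\nu^2|\delta_\perp|
+\big(\operatorname{sgn}(e_j(\theta))\,g_j(\theta_+)\T\delta\big)^+ .
\]
This is positive if $\delta_1\le0$. If $\delta_1>0$, the inequality $x^+\ge\nu^3x$ bounds the last term below by $\nu^3(\nu\delta_1/2-2\ell|\delta_\perp|)$. The sum is again positive, because $m_+=o(\nu^4)$ and $\nu\ell\to0$.\epf

\section{The number of local minima}

\subsection{A density for the sign statistic}

Fix $I\subset\{1,\dots,n\}$ with $1\le m=|I|\le k$, and $\theta=\tau/\sqrt n$ with $|\tau|\le\ell^3$. Put $\gamma=\gamma(\theta)$ and
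\[
T^0=\sum_{t\notin I}\psi(e_t(\theta))z_t,\qquad
\mu(dW)=\prod_{i\in I}\boldsymbol\delta(e_i(\theta))\,P(dW),
\]
where $W=(W_t)_{1-p'\le t\le n}$ and $\boldsymbol\delta$ is the Dirac function. Explicitly, let $\widetilde W$ be generated from the same innovations as $W$, except that each $u_i$, $i\in I$, is replaced in turn by $\xi+\tilde z_i\T\gamma$. Then
\begin{equation}\label{palm}
\int\Phi\,d\mu=\E\Big[\Phi(\widetilde W)\prod_{i\in I}f(\xi+\tilde z_i\T\gamma)\Big].
\end{equation}
At most $k$ innovations are changed, and their effect decays geometrically. Hence, for every $A$,
\begin{equation}\label{pert}
\sum_t\|\widetilde W_t-W_t\|_{L^A}\le C_A .
\end{equation}

To obtain a density for $T^0$, we condition on part of the chain, a device familiar from \cite{GH}. Divide the time axis into consecutive blocks of length $2p'+p+3$. The \emph{core} of a block consists of its $p+3$ central sites, written $t_0-p-1,\dots,t_0+1$. The core and the next $p$ sites are called \emph{sensitive}. Only at these sites does $(u_t,z_t)$, as a function of $W$, depend on the core values.

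Choose two reference configurations of a block which agree outside the core and have $|u_t-\xi|\ge2$ at all sensitive sites. Among these sites, $u_t-\xi$ is to be negative exactly at $t_0$ in the first configuration, and exactly at $t_0,t_0+1$ in the second. This is achieved by choosing the $\varepsilon_t$ successively, and large enough after the core.

Call a block \emph{good} if its core vector is within $\delta_0$ of one of the two references and its remaining vector is within $\delta_0$ of the common reference. Fix $\delta_0$ so small that the two core balls are disjoint and that, for $|\theta|\le\delta_0$, the sensitive residuals of a good block have the reference signs and modulus at least one.

Let $\mathcal E_n$ be the event that at least $c_1n$ blocks are good. Apply (\ref{mom}) to a Lipschitz minorant, with positive mean, of the indicator of a good block. For small $c_1>0$ this shows that $\mathcal E_n$ is overwhelming. By (\ref{pert}), also $\mu(\mathcal E_n^c)\to0$ uniformly in $I$ and $\tau$.

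Let $\mathcal G$ be generated by the list of good blocks and by all values outside their cores. Under $\mu$, no $i\in I$ is a sensitive site of a good block, so $(z_i)_{i\in I}$ is $\mathcal G$-measurable. The first coordinate of $T^0$ lies in a coset of $\mathbb Z$. Add to it an independent uniform variable on $(-\frac12,\frac12)$, and divide the resulting vector by $\sqrt n$. Let $\mathfrak p$ denote its conditional density given $\mathcal G$ under $\mu$, with $\mathfrak p=0$ outside $\mathcal E_n$.

\begin{LEM}\label{dens}
The density exists and, uniformly in $I$, $\tau$ and the conditioning values,
\begin{equation}\label{lip}
\mathfrak p(x)\le C,\qquad|\mathfrak p(x)-\mathfrak p(x')|\le C(|x-x'|+n^{-1/2}).
\end{equation}
Moreover, for all $\eta\in\R^{ps}$ and every $A$,
\begin{equation}\label{tail}
\int\prod_{i\in I}|z_i|^2\,\mathfrak p(0,\eta)\,d\mu\le C_A(1+|\tau|+|\eta|)^{-A}+Cn^{-1/2}.
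\end{equation}
\end{LEM}

\pf The constraints $e_i(\theta)=0$ do not involve the good cores. By the Markov property, these cores are independent given $\mathcal G$. Their densities lie between two positive constants on the union of the two balls.

A good core contributes $\Psi(\text{core})$ to $T^0$, up to a $\mathcal G$-measurable shift, where $\Psi$ is a fixed map that is affine on each ball. The shift is the same for both balls, since $z_{t_0+1}$ involves only the core. The first coordinate of $\Psi$ takes two values differing by one.

The other $K-1$ coordinates have full rank on each ball. Indeed, up to an invertible linear map they are the sums $\sum_t\psi_t\varepsilon_{t-j}$, $1\le j\le p$, and $\sum_t\psi_tx_{t-j}$, $0\le j\le p$, where $\psi_t=\psi(e_t)$. The value $W_t$ enters them with coefficients $(\psi_t,\dots,\psi_{t+p})$. For $t=t_0-p-1$ this vector is $(\alpha,\dots,\alpha)$. For $t=t_0-p,\dots,t_0$, the differences from it form a triangular basis of $\R^{p+1}$.

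Thus the image under $\Psi$ of the uniform law on the two balls has a bounded, compactly supported density on two adjacent layers of (a translate of) $\mathbb Z\times\R^{K-1}$. Its covariance is nonsingular. On $[-\pi,\pi]\times\R^{K-1}$, its characteristic function has modulus less than one away from the origin and tends to zero at infinity. The conditional law of each contribution lies between two constant multiples of this fixed law. Its characteristic function $\varphi$ therefore satisfies
\[
|\varphi(\omega)|\le e^{-c\min(|\omega|^2,1)},\qquad\int|\varphi|^2\le C .
\]
There are at least $c_1n$ independent contributions. By Fourier inversion, $T^0$ has a continuous density bounded by $Cn^{-K/2}$, whose values at $y,y'$ differ by at most $Cn^{-(K+1)/2}|y-y'|+Ce^{-cn}$. Rescaling gives (\ref{lip}).

For (\ref{tail}), evaluate $T^0$ at $\widetilde W$. It equals an $(\mathcal F_t)$-martingale plus $\sum_{t\notin I}\Phi_\gamma(\tilde z_t)$, where $\Phi_\gamma(z)=(\alpha-F(\xi+z\T\gamma))z$. We have
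\[
|\Phi_\gamma(z)-\Phi_\gamma(z')|\le C|\gamma|(|z|+|z'|)|z-z'| .
\]
So (\ref{mom}) and (\ref{pert}) give, in every $L^A$,
\begin{equation}\label{drift}
n^{-1/2}\sum_{t\notin I}\Phi_\gamma(\tilde z_t)=\mathfrak m+O^*(n^{-1/2}),\qquad
\mathfrak m=\sqrt n\,\E\Phi_\gamma(z_1).
\end{equation}
By dominated convergence, $\mathfrak m=-f_\alpha\Sigma(\tau,0)+o(|\tau|)$ uniformly for $|\tau|\le\ell^3$. By Burkholder's inequality, $T^0/\sqrt n-\mathfrak m$ has bounded moments of all orders.

Averaging (\ref{lip}) over a ball of radius $r\le1$ gives
\[
\mathfrak p(x)\le C(r+n^{-1/2})+Cr^{-K}\mu\big(|T^0/\sqrt n-x|\le2\mid\mathcal G\big).
\]
Take $x=(0,\eta)$ and $r=(1+|x-\mathfrak m|)^{-A}$, and apply the Cauchy--Schwarz and Markov inequalities. Since $\Sigma_{gg}$ is invertible, $|x-\mathfrak m|\ge c(|\tau|+|\eta|)$. This proves (\ref{tail}).\epf

Call $I$ \emph{spread} if its elements are more than $\ell$ apart. The proportion of $m$-element sets that are not spread is $O(\ell/n)$.

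\begin{LEM}\label{clt}
Fix $\tau$ and $m$, and let $I=I_n$ be spread. Evaluated at $\widetilde W$, the vectors $g_i(\theta)$, $i\in I$, and $T^0/\sqrt n$ converge jointly in law to $m$ independent copies of $g_1$ and an independent vector with law
\begin{equation}\label{normal}
\mathcal N_K\big(-f_\alpha\Sigma(\tau,0),\ \alpha(1-\alpha)\Sigma\big).
\end{equation}
If $m=k-1$, the probability that (R3) fails at $\widetilde W$ tends to zero.
\end{LEM}

\pf Let $z_t^*=(g_t^*,h_t^*)$ be obtained from the moving average representation of $z_t$ by keeping only the innovations at times in $(t-\ell,t]$. Call $t$ distant if its distance from $I$ exceeds $\ell$. If $t$ is distant or belongs to $I$, then $\|\tilde z_t-z_t^*\|_{L^A}=O(e^{-c\ell})$. The $z_i^*$, $i\in I$, are i.i.d.\ and are independent of the family of all $(u_t,z_t^*)$ with $t$ distant.

The martingale part of $T^0$ differs from $\sum_{t\text{ distant}}\psi(u_t-\xi)z_t^*$ by $o(\sqrt n)$ in $L^2$. The martingale central limit theorem and (\ref{drift}) give the first assertion.

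For $j\notin I$ we have $P(|e_j(\theta)|\le\ell^3/n)\le C\ell^3/n$. Hence, with probability tending to one, all members of $I_1$ are distant. Let $v^*$ be a unit normal to the $g_i^*$, $i\in I$. With a suitable choice of sign, $v-v^*=O_p(n^{-1/2})$. Outside an event of vanishing probability, failure of (R3) therefore implies that some distant $j$ satisfies
\[
|u_j-\xi-z_j^{*\top}\gamma|\le2\ell^3/n,\qquad|g_j^{*\top}v^*|\le2\nu .
\]
Since $u_j$, $z_j^*$ and $v^*$ are independent, this has probability at most
\[
C\ell^3\sup_{|v|=1}P(|g_1^{*\top}v|\le2\nu).
\]
The last $k-1$ coordinates of $g_t^*$ have a uniformly bounded density, as one sees by conditioning on all innovations except $u_{t-1},\dots,u_{t-p}$ and that of $x_t$. Their norm exceeds $\ell$ with probability $O(e^{-c\ell})$. Within the ball of radius $\ell$, the set $\{y:|(1,y)\T v|\le2\nu\}$ is empty or lies in a slab of width $O(\nu\ell)$. The supremum is thus $O^*(\nu)$.\epf

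\subsection{The expected number of critical points}

On $\mathcal E_n$, let $\mathcal C_m$ be the set of critical pairs with $|I|=m$ that satisfy (\ref{box}). Outside $\mathcal E_n$, let it be empty.

\begin{LEM}\label{count}
\begin{enumerate}
\item[(i)] Almost surely, no $\theta$ has more than $k$ zero residuals, and each pair in $\mathcal C_k$ has $\det G\ne0$ and $\alpha-1<a_i<\alpha$ for $i\in I$.
\item[(ii)] $\E|\mathcal C_m|=O(n^{-(k-m)/2})$ for $1\le m\le k$.
\item[(iii)] The expected number of irregular pairs in $\mathcal C_{k-1}$ is $o(n^{-1/2})$.
\item[(iv)] The number $X_n$ of regular pairs in $\mathcal C_{k-1}$ with $H\T q(v)<0$ satisfies $\E X_n=(\kappa+o(1))n^{-1/2}$.
\end{enumerate}
\end{LEM}

\pf We use the following form of the Kac--Rice formula. Let $Q(y,W)$ be a polynomial map, with $y$ and $Q$ of equal dimension, which is affine and onto in $W$ for each $y$. For every Borel function $\Phi\ge0$,
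\begin{equation}\label{KR}
\int\sum_{y:\,Q(y,W)=0}\Phi(y,W)\,dW=\iint\Phi\,|\det\partial_yQ|\,\boldsymbol\delta(Q(y,W))\,dW\,dy .
\end{equation}
Here $\boldsymbol\delta(Q)\,dW$ is Lebesgue measure on the affine space $\{Q=0\}$, divided by $\det(\partial_WQ\,\partial_WQ\T)^{1/2}$. The formula follows from the area and coarea formulas \cite[Section 3.2]{Federer}, applied to the two projections of the manifold $\{(y,W):Q=0\}$.

Fix $I$ and the values $a_t\in\{\alpha-1,\alpha\}$ for $t\notin I$, and write $\lambda=(a_i)_{i\in I}$. The first equation of (\ref{crit}) is $\sum_ta_t=0$, and it determines one coordinate of $\lambda$. Let $y$ consist of $\theta$ and the other $m-1$ coordinates. Let $Q$ consist of the $e_i(\theta)$, $i\in I$, and the last $k-1$ coordinates of $S-M(H)\theta$.

Only sign vectors containing a reference pattern on the sensitive sites of some block can contribute to $\mathcal C_m$. For them $Q$ is onto in $W$. Indeed, the core of that block moves the last $k-1$ coordinates freely without changing the $e_i$, and the $\varepsilon_i$ move the $e_i$ by a triangular system.

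We may therefore apply (\ref{KR}), with the density of $W$ and the sign restrictions included in $\Phi$. The Jacobian is that of the full system in $(\theta,\lambda)$, since eliminating $\sum_ta_t=0$ has unit determinant. With $H=\sqrt n\,\eta$, it equals $n^{(k-m)/2}J$, where
\begin{equation}\label{jac}
J=\left|\det\begin{pmatrix}M(\eta)&G\\G\T&0\end{pmatrix}\right|
\le C|\eta|^{k-m}\prod_{i\in I}|z_i|^2 .
\end{equation}
On summing over the signs, $\lambda$ ranges over
\[
\Lambda=\Big\{\lambda\in[\alpha-1,\alpha]^m:\ \sum_i\lambda_i+(n-m)\alpha\in\mathbb Z\Big\},
\]
with Lebesgue measure in $m-1$ coordinates. For $m\ge2$ this is a probability measure with uniform marginals. For $m=1$ it is counting measure on at most two points.

Now integrate over the good cores first. The remaining constraint says that $T^0+\sum_i\lambda_iz_i=(M(H)\theta,H)$ for some $H$. The result is the integral over $H$ of the convolution density in Lemma \ref{dens}. This density is continuous, so its values on that subspace are well defined. For any weight $\Phi\ge0$ depending on $\theta,\lambda,H$ and $\mathcal G$-measurable variables, we obtain
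\begin{equation}\label{rice}
\E\sum_{\mathcal C_m}\Phi=n^{-(k+m)/2}\sum_{|I|=m}\ \iint\limits_{|\tau|,|\eta|\le\ell^3}\int_\Lambda\int
\Phi\,J\,\mathfrak p(x)\,d\mu\,d\lambda\,d\tau\,d\eta ,
\end{equation}
where $x=(M(\eta)\theta,\eta)-n^{-1/2}\sum_i\lambda_iz_i$. The power of $n$ collects $n^{-k/2}$ from $d\theta$, $n^{ps/2}$ from $dH$, $n^{-K/2}$ from the density, and $n^{(k-m)/2}$ from the Jacobian. Conditions (R1)--(R3) are admissible in $\Phi$, because $I\cup I_1$ contains no sensitive site of a good block.

For $m=k$ we have $J=(\det G)^2$, and (\ref{rice}) gives the second part of (i). For the first part, any $k+1$ equations $e_i(\theta)=0$ define a manifold of dimension $\dim W-1$ in $(\theta,W)$. Its projection on $W$ is a null set.

By (\ref{lip}), replacing $x$ by $(0,\eta)$ changes the multiple integral in (\ref{rice}) by $O^*(n^{-1/2})$, uniformly in $I$ and $0\le\Phi\le1$. After this replacement, (\ref{tail}) and (\ref{jac}) bound the integrand in $(\tau,\eta)$ by a fixed integrable function, plus a term whose integral is $O^*(n^{-1/2})$. This proves (ii). It also allows us to discard the sets $I$ that are not spread, and to pass to the limit for fixed $\tau$ and $\eta\ne0$.

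Let $m=k-1$, and let $w$ be the cross product of the columns of $G$. Then
\[
J=|w\T M(\eta)w|=2|\eta\T q(w)| .
\]
By Lemma \ref{clt}, $w$ converges in law to $w_*$. The variable $\eta\T q(w_*)$ is almost surely nonzero, being a nonzero polynomial in variables with a density. Hence the $\mu\otimes d\lambda$-measure of the failure of (R1) or (R2) tends to zero. The same holds for (R3), by Lemma \ref{clt}. Since $\mathfrak p\le C$ and $\int J^2d\mu$ is bounded, (iii) follows.

By (iii), for (iv) we may take $\Phi J=2(\eta\T q(w))^-$. By (\ref{palm}) and Lemma \ref{clt}, the measures with densities $x\mapsto\int\Phi J\,\mathfrak p(x)\,d\mu$ converge weakly to the law (\ref{normal}) multiplied by $2f_\alpha^{k-1}\E(\eta\T q(w_*))^-$. Averaging over small balls and using (\ref{lip}) shows that these densities converge pointwise.

Write $\mathfrak n_B$ for the density of $\mathcal N(0,\alpha(1-\alpha)B)$. At $(0,\eta)$, the density of (\ref{normal}) factors as
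\begin{equation}\label{factor}
\mathfrak n_{\Sigma_{gg}}(f_\alpha\Sigma_{gg}\tau)\,\mathfrak n_R(\eta).
\end{equation}
The first factor has integral $(f_\alpha^k\det\Sigma_{gg})^{-1}$ in $\tau$. Since $\binom n{k-1}\sim n^{k-1}/(k-1)!$,
\[
\sqrt n\,\E X_n\longrightarrow
\frac{2}{(k-1)!\,f_\alpha\det\Sigma_{gg}}\ \E\int(\eta\T q(w_*))^-\,\mathfrak n_R(\eta)\,d\eta .
\]
The inner integral is $\{\alpha(1-\alpha)\,q(w_*)\T Rq(w_*)/(2\pi)\}^{1/2}$. The limit is therefore $\kappa$.\epf

\subsection{The probability of a second minimum}

\begin{THE}\label{main}
Under (F) and (X), for fixed $p,s\ge1$ and $\alpha\in(0,1)$, the number $N_n$ of local minimizers of $\mathcal D_n$ in $\R^s$ satisfies
\[
P(N_n=1)=1-\frac{\kappa}{\sqrt n}+o(n^{-1/2}),\qquad
P(N_n=2)=\frac{\kappa}{\sqrt n}+o(n^{-1/2}),
\]
where $\kappa\in(0,\infty)$ is given by (\ref{kappa}).
\end{THE}

\pf Let $\Omega_n'$ be the part of $\Omega_n\cap\mathcal E_n$ on which Lemma \ref{count}(i) holds, $\mathcal C_1,\dots,\mathcal C_{k-2}$ are empty, and all pairs in $\mathcal C_{k-1}$ are regular. By Lemma \ref{count}, $P(\Omega_n')=1-o(n^{-1/2})$.

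On $\Omega_n'$ there is no critical pair with $I=\emptyset$. Such a pair would remain critical as $\theta_0$ is moved until a residual first vanishes. The new pair would have $I\ne\emptyset$ and $a_i\in\{\alpha-1,\alpha\}$ for all $i\in I$, which is excluded. By Lemma \ref{loc}, all critical pairs thus belong to $\mathcal C_{k-1}\cup\mathcal C_k$.

We claim that $N_n=1+X_n$ on $\Omega_n'$. If $\mathcal C_{k-1}\ne\emptyset$, this is Lemma \ref{edge}. Otherwise, (\ref{expand}) and Lemma \ref{count}(i) show that every critical point is a strict local minimizer of $L$. The mountain pass argument (cf.\ \cite{Chang}) then shows that there is only one, as follows.

Suppose there are two. Let $c^*$ be the infimum of the levels $c$ for which they lie in one component of $\{L\le c\}$. A decreasing intersection of compact connected sets is connected, so they lie in one component $\Gamma$ of $\{L\le c^*\}$. The compact set $\Gamma\cap\{L=c^*\}$ contains no critical point, since such a point would be isolated in $\Gamma$. Each of its points therefore has a neighborhood with a common descent direction. A partition of unity gives a smooth, compactly supported vector field $V$ which vanishes at the critical points and satisfies $L'(\theta;V(\theta))\le0$, with strict inequality on $\Gamma\cap\{L=c^*\}$. Its flow carries $\Gamma$ to a compact connected set which contains both minimizers and on which $L<c^*$. This contradicts the choice of $c^*$. By (\ref{corr}), $N_n=1$, and the claim is proved.

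It remains to pass from $\E X_n$ to a probability. The residuals are affine in $\gamma\in\R^K$, so they have $O(n^K)$ sign vectors, zeros included. For each sign vector, the regular pairs are nondegenerate solutions of $2k-1$ equations of degree at most two in $(\theta,\lambda)$. B\'ezout's theorem gives $X_n\le Cn^K$, and hence $\E[X_n;\Omega_n^c]=o(n^{-1/2})$. On $\Omega_n$ we have $X_n\le1$, by Lemma \ref{edge}. Therefore
\[
P(\Omega_n'\cap\{X_n=1\})=\E X_n+o(n^{-1/2}),
\]
and Lemma \ref{count}(iv) completes the proof.\epf

\noindent\textbf{Remark.} The case $m=k$ checks the normalization. Here $J=(\det G)^2$, whose limiting mean is $k!\det\Sigma_{gg}$. By (\ref{rice}) and (\ref{factor}), the expected number of pairs in $\mathcal C_k$ with $\sqrt n\,\theta$ in a given Borel set tends to the mass of that set under $\mathcal N_k(0,\alpha(1-\alpha)f_\alpha^{-2}\Sigma_{gg}^{-1})$. The total mass is one, as it should be. With probability tending to one the minimizer belongs to $\mathcal C_k$. Applying Markov's inequality to a set and to its complement gives
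\[
\sqrt n(\widetilde\beta_n-\beta)\Rightarrow
\mathcal N_s\Big(0,\frac{\alpha(1-\alpha)}{f_\alpha^2}\,Q_\phi^{-1}\Big),\qquad
Q_\phi=\operatorname{Var}\Big(x_t-\sum_{j=1}^p\phi_jx_{t-j}\Big).
\]
This is the form known for least absolute deviations \cite{DD}. It involves the filtered regressors, whereas the covariance stated in \cite{JKP} involves the unfiltered ones.

\section{Illustration in the normal model}

Let $p=1$ and $\phi=\phi_1$, and let the innovations and regressors be i.i.d.\ normal. By equivariance we may take them standard. Then $R=(1+\phi^2)^{-1}I_s$ and $\Sigma_{gg}=B^2$, where
\[
B=\operatorname{diag}\big(1,\ (1-\phi^2)^{-1/2},\ (1+\phi^2)^{1/2}I_s\big).
\]
We have $w_*=\det(B)B^{-1}\bar w$, where $\bar w$ is the cross product of the standardized vectors. The last $k-1$ coordinates of $\bar w$ have a rotation invariant law, and each has second moment $(k-1)!$. The mean of any function of them that is homogeneous of degree two is therefore $(k-1)!$ times its standard normal mean. Since $|q(\theta)|=|d||b|$, formula (\ref{kappa}) becomes
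\begin{equation}\label{gauss}
\kappa=\frac{2\sqrt{2\alpha(1-\alpha)}}{\pi f_\alpha}\,
\frac{\Gamma((s+1)/2)}{\Gamma(s/2)}\,\frac{\sqrt{1-\phi^2}}{1+\phi^2},
\end{equation}
where $f_\alpha$ is the standard normal density at its $\alpha$-quantile.

For $\alpha=1/2$ and $s=1,2,3$, the factor in front of $\sqrt{1-\phi^2}/(1+\phi^2)$ equals $2/\pi$, $1$ and $4/\pi$. The constant depends on the autoregression, and it is largest when the errors are independent.

The normal experiment of \cite{JKP} has $s=3$, $\phi=0.7$, $\alpha=1/2$ and $n=100$. There $\kappa\approx0.610$, and the leading term for the probability of two local minima is about $6\%$. This is an asymptotic value; Theorem \ref{main} does not bound the remainder at a given $n$.

\section{Conclusion}

Under (F) and (X), the autoregression rank score dispersion has a single local minimum with probability tending to one. To first order, uniqueness fails in only one way: a nearly flat edge of the joint criterion bends downward, and both of its endpoints become minima. This has probability $(\kappa+o(1))n^{-1/2}$. By Theorem \ref{near}, the choice between local minimizers is negligible compared with the sampling error, so any of them may be used as the estimator.

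The proofs use random regressors with a density and exponential tails. They do not cover deterministic trends or Cauchy innovations. The exact order of $P(N_n\ge3)$ also remains open.

\end{document}
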